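\documentclass[conference, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\newcommand{\N}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}{^{\otimes n}}

\begin{document}
\title{The Third-Order Cost of Simulating a Regular Quantum Channel in Fidelity is Decided by Two Commutators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the logarithmic term in the communication needed to simulate $n$ copies of a finite-dimensional quantum channel with shared entanglement, at a fixed worst-case fidelity $1-\epsilon^2$.
We assume that the channel is regular: every capacity-achieving input has full rank, and the dispersion $V$ is positive.
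This covers all qubit-input channels of positive dispersion.
The cost is $nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\kappa\log n$, up to $O(1)$ if the fidelity is at least $1/2$ and up to $O(\sqrt{\log n})$ otherwise.
Here $C$ is the entanglement-assisted capacity, and $\kappa\in\{0,\frac12,1\}$ is read off from two single-letter commutators.
All three values occur.
\end{abstract}

\section{Introduction}
We study how many classical messages are needed to simulate a quantum channel when sender and receiver share entanglement.
Let $M^\star_\epsilon(\N)$ be the least number that suffices for fidelity $1-\epsilon^2$ on every input.
By the quantum reverse Shannon theorem~\cite{BDHSW,BCR}, the rate $\frac1n\log M^\star_\epsilon(\N\tn)$ tends to the entanglement-assisted capacity $C$.
Cao, Jain and Tomamichel~\cite{CJT} gave a short proof for each fixed $\epsilon\in(0,1)$, with a view to higher-order expansions.
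Refinements are known for moderate deviations~\cite{RTB}, for the error exponent at low rates~\cite{LY} and for the strong converse exponent~\cite{SC}.
At fixed $\epsilon$, Berta and Cheng~\cite{BC} recently found the term of order $\sqrt n$ for every finite-dimensional channel, with remainder $o(\sqrt n)$.

These results leave the coefficient of $\log n$ open.
For channel coding, \cite{SO} studies when the correction to the second-order formula exceeds logarithmic order, and gives an expansion through order $n^{1/3}$.
However, the duality of~\cite{BC} between coding and simulation has a slack of order $\log n$, so it cannot transfer a logarithmic term.
For symmetric classical channels in total variation distance, Lungu, Wagner and Kontoyiannis~\cite{LWK} showed that the third-order term is $-\frac12\log n$ for singular channels and $O(\log\log n)$ otherwise.
A quantum counterpart requires control of the error to precision about $n^{-1/2}$, uniformly over entangled inputs.

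In this paper we obtain such control for \emph{regular} channels, whose capacity-achieving inputs all have full rank and whose dispersion $V$ is positive.
For these channels we prove
\begin{equation*}
\log M^\star_\epsilon(\N\tn)=nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\kappa\log n+
\begin{cases}O(1),&\epsilon^2\le 1/2,\\ O(\sqrt{\log n}),&\epsilon^2>1/2,\end{cases}
\end{equation*}
where $\Phi$ is the standard normal distribution function.
If $\psi_{RBE}$ is the pure state of reference, output and environment at the capacity-achieving input, then
\begin{equation}\label{eq:kappa}
\kappa=\tfrac12\,\mathbf 1\big\{[\psi_{RB},\psi_R\otimes\psi_B]\ne0\big\}
+\tfrac12\,\mathbf 1\big\{[\psi_{RE},\psi_R^{-1}\otimes\psi_E]=0\big\}.
\end{equation}
The second term extends the saving known for singular classical channels.
The first has no classical counterpart: non-commutativity makes the simulation cheaper by $\frac12\log n$.
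We make no claim about channels that are not regular.

Section~II fixes the notation.
Section~III gives one-shot upper and lower bounds, and Section~IV evaluates them for $n$ copies.
Two analytic estimates are proved in the appendices.

\section{Quantum Channel Simulation and Regular Channels}
All spaces are finite-dimensional and logarithms are natural.
In a protocol with alphabet size $M$, Alice measures the input $A$ together with her half of a shared state and sends one of $M$ outcomes.
Bob then applies a channel, depending on the outcome, to his half and outputs $B$.
The fidelity of the protocol is the minimum of $F(\alpha,\beta)=\norm{\sqrt\alpha\sqrt\beta}_1^2$ between the ideal and the simulated state on $RB$, over all pure inputs on $RA$ with $R\cong A$.
This is the setting of~\cite{CJT}.
For standard facts on fidelity and R\'enyi divergences we refer to~\cite{Tom}.

Let $U:A\to BE$ be a Stinespring isometry of $\N$, with complementary channel $\N^c$.
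We shrink $B$ and $E$ so that $\N(I)$ and $\N^c(I)$ are invertible.
An operator $W:A\to BE$ is identified with the vector $\sum_i|i\rangle_R\otimes W|i\rangle$.
More generally, a vector $\zeta$ on $RBE$ can be read as a matrix from any one system $X\in\{R,B,E\}$ to the other two.
Operators on $X$ then act by right multiplication with their transposes, and we suppress these transposes.
We write $\zeta_X$, $\zeta_{RB}$, etc.\ for the marginals of $|\zeta\rangle\langle\zeta|$, and $\norm\zeta_2$ for the Euclidean norm.
The operator norm of the matrix is $\norm\zeta_X=\norm{\zeta_X}^{1/2}$; in particular $\norm W_R=\norm W$.
Communication will be measured by the norm
\begin{equation*}
\norm W_c=\min\big\{\sqrt{\tr S}:\ W_{RB}\le I_R\otimes S_B\big\}.
\end{equation*}
For $g$ on $A$ and $S>0$ on $B$ it satisfies
\begin{equation}\label{eq:cnorm}
\norm{Wg}_c\le\norm g\,\norm W_c,\qquad \norm W_c^2\le\tr S\cdot\norm{S^{-1/2}W}_E^2 .
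\end{equation}

For an input state $\alpha$, put $\psi^\alpha=U\sqrt\alpha$ and $I(\alpha)=I(R:B)_{\psi^\alpha}$.
This function is concave, and $C=\max_\alpha I(\alpha)$.
For $\alpha>0$ define the observable
\begin{equation*}
L^\alpha=\log\psi^\alpha_E-\log\psi^\alpha_R-\log\psi^\alpha_B-C
\end{equation*}
on $RBE$.
Measured on $\psi^\alpha$, it gives the Nussbaum--Szko{\l}a log-likelihood ratio~\cite{NS} shifted by $C$, as in~\cite[Sec.~3.2]{BC}.
Its mean is $I(\alpha)-C$.

\begin{lemma}\label{lem:geom}
Suppose that every maximizer of $I$ has full rank.
Then there is only one maximizer $\rho$.
Put $\psi=\psi^\rho$, $L=L^\rho$, $K=(LU)^\dagger(LU)$ and $V=\tr\rho K=\norm{L\psi}_2^2$. Then:
\begin{itemize}
\item[(a)] $U^\dagger(LU)=0$ and $U^\dagger(L^2U)=K$;
\item[(b)] $C-I(\alpha)\ge c\norm{\alpha-\rho}_1^2$ for some $c>0$ and all $\alpha$;
\item[(c)] for some traceless Hermitian $\Delta$, we have $U^\dagger(L^{\rho+\tau\Delta}U)=-\tau(K-V)+O(\tau^2)$ as $\tau\to0$.
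\end{itemize}
\end{lemma}
\begin{proof}
Let $\rho$ be a maximizer.
Up to a multiple of the identity, the gradient of $I$ at $\alpha$ is $U^\dagger(L^\alpha U)$.
At $\rho$ this operator is therefore a scalar, and its mean in $\rho$ is zero.
Write $LW=HW-W\log\rho$, where $H=\log\psi_E-\log\psi_B-C$.
Then $U^\dagger(L^2U)=U^\dagger H(LU)=K$, which proves (a).

Taking the mean of $U^\dagger(LU)=0$ in $\alpha$ gives
\begin{equation*}
C-I(\alpha)=D(\alpha\|\rho)-D(\N^c\alpha\|\N^c\rho)+D(\N\alpha\|\N\rho).
\end{equation*}
Suppose that the Hessian of $I$ at $\rho$ vanishes in a direction $\Delta\neq0$.
Then $\N\Delta=0$, and $\N^c$ preserves the Bogoliubov--Kubo--Mori norm of $\Delta$ at $\rho$, that is, the Hessian of the relative entropy.
When a channel preserves this norm, its Petz map at $\rho$ recovers $\Delta$~\cite{GLMR}.
Hence $I=C$ on all states $\rho+t\Delta$.
Some of these are not of full rank, a contradiction.
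So the Hessian is negative definite, and concavity gives uniqueness and (b).

It follows that the derivative of $\alpha\mapsto U^\dagger(L^\alpha U)$ at $\rho$ is injective on traceless Hermitian operators.
Its values $O$ satisfy $\tr\rho O=0$.
By counting dimensions, it attains every such Hermitian $O$, including $V-K$.
\end{proof}

We call $\N$ \emph{regular} if it satisfies the hypothesis of Lemma~\ref{lem:geom} and $V>0$.
By (a) we have $LU=(I-UU^\dagger)HU$, so regularity implies
\begin{equation}\label{eq:Rnc}
[H,UU^\dagger]\ne0,\quad\text{and hence}\quad[H,\psi_{BE}]\ne0 .
\end{equation}
We call $\N$ \emph{$E$-singular} if the first commutator in~\eqref{eq:kappa} vanishes, and \emph{$B$-singular} if the second one does.
The Schmidt decomposition shows that $\N$ is $X$-singular if and only if
\begin{equation}\label{eq:local}
L\psi=L_X\psi\quad\text{for a Hermitian $L_X$ on $X$ that commutes with $\psi_X$.}
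\end{equation}
In that case $L_X$ commutes with $L$, so any function of $L$ acts on $\psi$ as the same function of $L_X$.

\section{Quantum Channel Simulation via Rejection Sampling}
In our protocol Alice tests shared states one after another, as in rejection sampling for classical inputs~\cite{JRS}.
A rejection disturbs a quantum input, so she has to repair it.
We find a repair that works for all inputs by a minimax argument of the kind used in~\cite{KSW,CJT}.
Put $Q(\beta\|T)=\tr\big[(T^{-1/4}\beta T^{-1/4})^2\big]$.

\begin{lemma}\label{lem:step}
Let $\N'$ be a channel from $A$ to $B$, let $\sigma>0$ be a state on $B$, and let $p\in(0,\frac12]$ and $\delta\in(0,1]$.
Suppose that for every purified full-rank input $\alpha$, the output $\beta_{RB}$ satisfies
$p\beta\le\alpha\otimes\sigma$ and $p\,Q(\beta\|\alpha\otimes\sigma)\le\delta$.
Let Alice hold $B'$ and Bob hold $B$ of a purification $|\sigma\rangle_{B'B}$.
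Then Alice has an instrument with outcomes \emph{accept}, \emph{continue} and \emph{abort} with the following properties.
On accept, the map from her input to $B$ is $p\N'$.
On continue, she keeps a system $A$, and the map from her input to it dominates $(1-(1+\delta)p)\,\mathrm{id}$ in the completely positive order.
\end{lemma}
\begin{proof}
Let $U'$ dilate $\N'$, and let $Z:A\to BE'$ dilate the completely positive map $\sigma\tr(\cdot)-p\N'$.
Both $\sqrt p\,U'\oplus Z$ and $\varphi\mapsto\varphi\otimes|\sigma\rangle$ dilate $\sigma\tr(\cdot)$.
Alice can therefore turn the second into the first by an isometry on $AB'$.
She accepts on the first summand.
On the second she applies a contraction $\Gamma:E'\to AB'$ as a Kraus operator, and aborts if it fails.
Once $B'B$ is discarded, the resulting map on $A$ has $a_\Gamma=\langle\sigma|\Gamma Z$ among its Kraus operators.

Put $T=\alpha\otimes\sigma$.
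By Uhlmann's theorem, $\max_\Gamma\operatorname{Re}\tr\alpha a_\Gamma=\sqrt{F(T,T-p\beta)}$.
Take a measurement that attains this fidelity, with outcome probabilities $T_x$ and $\beta_x$.
Since $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$, data processing for $Q$ gives
\begin{equation*}
\sqrt{F(T,T-p\beta)}\ge1-\frac p2-\frac{p^2}2\sum_x\frac{\beta_x^2}{T_x}\ge 1-\frac{(1+\delta)p}2=:a_0 .
\end{equation*}
By continuity this holds for every $\alpha$.
The function $\operatorname{Re}\tr\alpha a_\Gamma$ is bilinear on compact convex sets.
By the minimax theorem, a single $\Gamma$ satisfies $a_\Gamma+a_\Gamma^\dagger\ge2a_0$.
Then $a_0a_\Gamma^{-1}$ is a contraction.
Alice applies it as a last Kraus operator and continues if it succeeds.
Finally, $a_0^2\ge1-(1+\delta)p$.
\end{proof}

We apply this step to a chain of approximations of $U$ whose cost decreases geometrically.

\begin{proposition}\label{prop:ach}
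Let $\mu\ge0$, $\delta\in(0,1]$ and $h\in\mathbb N$ satisfy $e^{-h}\le\delta$ and $\mu+3h\delta\le\mu_1<1$.
Suppose that $W_0,\dots,W_{3h}:A\to BE$ satisfy
\begin{equation*}
\norm{U-W_j}^2\le\mu+j\delta,\qquad\norm{W_j-W_{j+1}}^2\le\delta,\qquad\norm{W_j}_c^2\le\lambda e^{-j}.
\end{equation*}
Then $\N$ can be simulated with fidelity at least $1-\mu-3\delta$ and alphabet size at most $c\lambda$, where $c$ depends only on $\mu_1$.
\end{proposition}
\begin{proof}
Implied constants depend only on $\mu_1$. Fix $j<h$.
We first turn $W_j$ into an isometry, following Berta and Cheng~\cite[Secs.~2.2 and~2.4]{BC}.
Put $f=1-\mu-j\delta$ and $a=U^\dagger W_j$, so that $\norm{a^{-1}}\le(1-\sqrt{\mu_1})^{-1}$.
The first hypothesis gives $W_j^\dagger W_j\le a+a^\dagger-f\le a^\dagger a/f$.
Hence $I\le|W_ja^{-1}|\le f^{-1/2}I$.
With $g=a^{-1}|W_ja^{-1}|^{-1}$, the operator $U_j=W_jg$ is an isometry, $\norm g\lesssim1$ and $U^\dagger U_j\ge\sqrt f$.
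So the channel $\N_j$ of $U_j$ has fidelity at least $1-\mu-j\delta$ with $\N$ on every input.

Choose $S_i>0$ with $(W_i)_{RB}\le I\otimes S_i$ and $\tr S_i\le2\lambda e^{-i}$.
Let $\sigma_j$ be the state proportional to $\sum_{i\ge j}e^{(i-j)/2}S_i$.
Write $U_j=\sum_{i=j}^{3h}Z_i$, where $Z_i=(W_i-W_{i+1})g$ for $i<3h$ and $Z_{3h}=W_{3h}g$. Then
\begin{equation*}
\norm{\sigma_j^{-1/2}Z_i}_E^2\lesssim\lambda e^{-j}e^{-(i-j)/2}.
\end{equation*}
Take a full-rank input $\alpha$, put $T=\alpha\otimes\sigma_j$, and read $G_i=Z_i\sqrt\alpha$ as a matrix from $E$ to $RB$.
In Schatten norms,
\begin{equation*}
\norm{T^{-1/4}G_i}_4^4=\norm{G_i^\dagger T^{-1/2}G_i}_2^2\le\norm{Z_i}^2\,\norm{\sigma_j^{-1/2}Z_i}_E^2 .
\end{equation*}
We have $\norm{Z_i}^2\lesssim\delta$ for $i<3h$. For the last term, $\norm{Z_{3h}}\lesssim1$ and $e^{-(3h-j)/2}\le\delta$.
By the triangle inequality, the output $\beta$ of $\N_j$ satisfies
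\begin{equation*}
\beta\le c_0\lambda e^{-j}\,T,\qquad Q(\beta\|T)=\Big\lVert T^{-1/4}\sum_iG_i\Big\rVert_4^4\le c_0\lambda e^{-j}\delta
\end{equation*}
for a constant $c_0$.
Taking traces shows that $c_0\lambda e^{-j}\ge1$.
Thus Lemma~\ref{lem:step} applies to $\N_j$ with $p=1/M_j$, where $M_j=\lceil2c_0\lambda e^{-j}\rceil$.

The protocol has stages $j=0,\dots,h-1$.
Stage $j$ consists of $M_j$ such steps, each with a fresh purification of $\sigma_j$.
Alice sends the index of the step at which she accepts, or an arbitrary index if she never does.
Bob outputs his half of that state.
The alphabet size is $\sum_jM_j\lesssim\lambda$.

Let $p_m$ be the parameter of step $m$, and put $w_m=\prod_{l<m}(1-(1+\delta)p_l)$.
The simulated channel dominates $\sum_j\pi_j\N_j$, where $\pi_j$ is the sum of $w_mp_m$ over stage $j$.
Each stage reduces $w_m$ by a factor of at least $e$, and $(1+\delta)w_mp_m=w_m-w_{m+1}$.
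Hence $\pi_j\le e^{-j}$ and $\sum_j\pi_j\ge(1-e^{-h})/(1+\delta)\ge1-2\delta$.
Since $F$ is monotone, homogeneous and concave in each argument, the fidelity is at least
$\sum_j\pi_j(1-\mu-j\delta)\ge1-\mu-3\delta$.
\end{proof}

The matching lower bound exchanges the roles of $B$ and $E$.

\begin{proposition}\label{prop:conv}
Let $\psi=U\sqrt\alpha$ for an input $\alpha$, let $\zeta$ be any vector on $RBE$, and let $S>0$ act on $E$. Then
\begin{equation*}
\sqrt{1-\epsilon^2}\le\norm{\psi-\zeta}_2+\sqrt{M^\star_\epsilon(\N)\tr S}\;\norm{\psi_R^{1/2}S^{-1/2}\zeta}_B .
\end{equation*}
\end{proposition}
\begin{proof}
By~\cite[Prop.~4]{CJT}, there are states $\beta_{RB}$ and $\sigma_B$ with $F(\beta,\psi_{RB})\ge1-\epsilon^2$ and $\beta\le M^\star_\epsilon(\N)\,\psi_R\otimes\sigma$.
Reading vectors as matrices from $E$ to $RB$, the triangle and H\"older inequalities give
\begin{equation*}
\sqrt{1-\epsilon^2}\le\norm{\sqrt\beta\,\psi}_1\le\norm{\psi-\zeta}_2+\sqrt{\tr S}\,\norm{(\beta\otimes S^{-1})^{1/2}\zeta}_2 .
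\end{equation*}
Now use the bound on $\beta$, together with $\norm{\sqrt\sigma\,\xi}_2\le\norm\xi_B$ for every vector $\xi$.
\end{proof}

\section{Third-Order Analysis}
Fix a regular channel and $\epsilon\in(0,1)$, and let $n$ be large. Put
\begin{equation*}
z=\Phi^{-1}(1-\epsilon^2),\qquad r=\Lambda\Big(\frac{\log n}n\Big)^{1/4},\qquad
\theta_n=\begin{cases}1,&z\ge0,\\ \sqrt{\log n},&z<0,\end{cases}
\end{equation*}
where the constant $\Lambda$ is chosen below.
Implied constants do not depend on $n$.
A quantity is \emph{negligible} if it is $O(e^{-n^c})$ for some $c>0$, and $\nu$ stands for any such quantity.
For a single-copy operator $O$, let $O_n$ be the sum of its $n$ copies.
Our Fourier convention is $b(x)=\int\hat b(t)e^{itx}dt$.
If $L'$ is a sum of an observable on $X$ and one on the other two systems, then $e^{itL'}$ preserves $\norm\cdot_X$. Hence
\begin{equation}\label{eq:fourier}
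\norm{b(L'-\ell)\zeta}_X\le\norm{\hat b}_{1}\,\norm\zeta_X\qquad(\ell\in\mathbb R).
\end{equation}

\subsection{Three estimates}
For a system $X$, let $\omega=\int\alpha\tn d\alpha$, where $d\alpha$ is the Hilbert--Schmidt probability measure on states.
This operator commutes with every permutation-invariant operator.
Every permutation-invariant state is at most $d_n\omega$, where $d_n=(n+1)^{(\dim X)^2}$~\cite{CKR}.
We will pay this factor only on terms that are much smaller than the error of interest.
For a state $\beta>0$ and $s\in[r,2r]$, define
\begin{equation*}
P(\beta,s)=\int_{\norm{\alpha-\beta}_1\le s}\alpha\tn\omega^{-1}\,d\alpha .
\end{equation*}
This is an effect of a pretty good measurement for tomography, as in~\cite{HHJWY}.
It commutes with $\beta\tn$, because the domain of integration is invariant under conjugation by $\beta^{it}$.
Call a vector $\xi$ \emph{typical} for a state $\varrho$ if, uniformly over Hermitian $O$, its component in the spectral subspace $|O_n/n-\tr\varrho O|>3r\norm O$ is negligible.

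\begin{lemma}\label{lem:typ}
Let $P=P(\beta,s)$.
\begin{itemize}
\item[(a)] If $Z^\dagger Z$ is permutation invariant, then $\norm Z^2\le d_n\norm{Z\sqrt\omega}_2^2$ and
$\norm{ZP}^2\le d_n\sup_{\norm{\alpha-\beta}_1\le s}\tr Z\alpha\tn Z^\dagger$.
\item[(b)] If $\norm{\alpha-\beta}_1\le s/2$, then $\tr(I-P)\alpha\tn$ is negligible.
\item[(c)] If $Y$ is an isometry and $\norm\varphi\lesssim1$, then $Y\tn P\varphi$ is typical for $Y\beta Y^\dagger$.
\end{itemize}
\end{lemma}
\begin{proof}
The norm of $Z^\dagger Z$ is attained on a permutation-invariant state, which gives the first bound in (a).
For the second, apply the first to $ZP$ and use $P\omega P\le P\omega$.
For (b), H\"older's inequality gives $\tr(\alpha\tn\omega^{-1}\alpha'^{\otimes n})\le d_nF(\alpha,\alpha')^{n/2}$, and $F(\alpha,\alpha')\le1-s^2/16$ when $\norm{\alpha'-\beta}_1>s$.
For (c), apply (a) to $Y\tn$ followed by the spectral projection in question, and use Hoeffding's inequality.
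\end{proof}

The next estimate says that an observable which is not visible on $X$ cannot be concentrated by any typical choice of state on $X$.
It is proved in Appendix~\ref{app:anti}.

\begin{lemma}\label{lem:anti}
Let $\phi$ be a unit vector on $X\otimes Z$ with $\phi_X>0$, and let $H$ be Hermitian on $Z$ with $[H,\phi_Z]\ne0$.
Put $L'=H\pm\log\phi_X$, with either sign. Then
\begin{equation*}
\big\lVert P(\phi_X,s)\,b(L'_n-\ell)\,(\phi_X^{-1/2}\phi)\tn\big\rVert_X\lesssim n^{-1/4}.
\end{equation*}
The bound is uniform over $\ell\in\mathbb R$, over bounded sets of Schwartz functions $b$, and over a neighborhood of $(\phi,H)$.
\end{lemma}

The variance of $L_n$ depends on the input.
To offset this, we perturb the reference states by
$\tau=z/(2\sqrt{nV})$.
Perturbations of this size are familiar from classical channel coding~\cite{Mou}.
If $\N$ is not $B$-singular, put $\tilde\rho=\rho+\tau\Delta$ and $\tilde\sigma=\N(\tilde\rho)$, with $\Delta$ from Lemma~\ref{lem:geom}(c).
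If it is, put $\tilde\rho=\rho$ and $\tilde\sigma=\psi_Be^{\tau L_B^2}/\tr(\psi_Be^{\tau L_B^2})$.
In both cases let
\begin{equation*}
\tilde\psi=U\sqrt{\tilde\rho},\qquad \tilde L=\log\tilde\psi_E-\log\tilde\psi_R-\log\tilde\sigma-C,\qquad
P_R=P(\tilde\rho,r),\qquad P_E=P(\tilde\psi_E,2r).
\end{equation*}
Both $P_R$ and $P_E$ commute with $\tilde L_n$, and
\begin{equation}\label{eq:tilt}
\tilde L=L+O(\tau),\qquad U^\dagger(\tilde LU)=-\tau(K-V)+O(\tau^2).
\end{equation}
In the $B$-singular case this follows from $LU=L_BU$, which gives $K=U^\dagger L_B^2U$.
In that case~\eqref{eq:local} also persists: $\tilde LU=\tilde L_BU$, where $\tilde L_B=L_B+\log\psi_B-\log\tilde\sigma$ commutes with $\tilde\sigma$.

The last estimate is a Berry--Esseen bound that holds uniformly over entangled inputs.
It is proved in Appendix~\ref{app:BE}.

\begin{lemma}\label{lem:BE}
There are real functions $\Theta=\Theta_n$ with $\Theta(-\infty)=0$, $\Theta(+\infty)=1$ and $|\Theta^{(k)}(x)|\lesssim e^{-2|x|}$ for each $k\ge1$, such that, uniformly for $|x|\le2\log n$,
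\begin{equation*}
\big\lVert\Theta(\tilde L_n-z\sqrt{nV}-x)\,U\tn P_R\big\rVert^2\le\epsilon^2-\frac{\Phi'(z)\,x}{\sqrt{nV}}+O\Big(\frac{\theta_n}{\sqrt n}\Big).
\end{equation*}
\end{lemma}

\subsection{Achievability}
We first approximate $U\tn(I-P_R)$.
By Lemma~\ref{lem:geom}(b), there is $c_1>0$, independent of $\Lambda$, such that $I(\alpha)\le C-2c_1r^2$ whenever $\norm{\alpha-\tilde\rho}_1>r$.
For such $\alpha>0$ put $W^\alpha=(1-\Phi)(L^\alpha_n+c_1nr^2)\,U\tn$.
We have
\begin{equation}\label{eq:swap}
(\psi_B^\alpha)^{-1/2}U=e^{(L^\alpha+C)/2}(\psi^\alpha_E)^{-1/2}\psi^\alpha,\qquad \norm{(\psi^\alpha_E)^{-1/2}\psi^\alpha}_E=1,
\end{equation}
and $e^{x/2}(1-\Phi(x))$ is a Schwartz function.
So~\eqref{eq:cnorm} and~\eqref{eq:fourier} give $\norm{W^\alpha}_c^2\lesssim e^{nC-c_1nr^2}$.

Measure $\psi^\alpha$ in the eigenbases of its three marginals.
An outcome of probability $q$ has all three eigenvalues at least $q$, so $|L^\alpha+C|\le3\log(1/q)$ on it.
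Thus $\mathbb E\,e^{|L^\alpha|/3}$ is bounded uniformly in $\alpha$, and
$\log\mathbb E\,e^{tL^\alpha}\le-2c_1r^2t+O(t^2)$ for $0\le t\le1/6$.
Use $\Phi(x)^2\le e^{tx}$, with $t$ a small multiple of $r^2$. This gives
\begin{equation*}
\norm{(U\tn-W^\alpha)\sqrt\alpha\tn}_2^2\le e^{-cnr^4}=n^{-c\Lambda^4},
\end{equation*}
where $c>0$ does not depend on $\Lambda$.
Define $W_{\rm far}=\int_{\norm{\alpha-\tilde\rho}_1>r}W^\alpha\alpha\tn\omega^{-1}d\alpha$.
By Lemma~\ref{lem:typ}(a),
$\norm{(U\tn-W^\alpha)\alpha\tn\omega^{-1}}\le d_n\norm{(U\tn-W^\alpha)\sqrt\alpha\tn}_2$.
We fix $\Lambda$ so large that
\begin{equation}\label{eq:far}
\norm{U\tn(I-P_R)-W_{\rm far}}\le1/n,\qquad\text{while}\qquad\norm{W_{\rm far}}_c^2\lesssim d_n^2\,e^{nC-c_1nr^2}.
\end{equation}

Let $h=\lceil\frac12\log n\rceil$, and let $c_2$ be a constant to be chosen.
For $0\le j\le3h$, put
\begin{equation*}
\ell_j=z\sqrt{nV}+c_2\theta_n-j,\qquad W_j=P_E\,(1-\Theta)(\tilde L_n-\ell_j)\,U\tn P_R+W_{\rm far}.
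\end{equation*}
We check the three hypotheses of Proposition~\ref{prop:ach}.

\emph{Increments.}
Apply Lemma~\ref{lem:anti} with $X=R$ and $b(x)=\Theta(x+1)-\Theta(x)$, which is allowed by~\eqref{eq:Rnc}.
It gives $\norm{W_j-W_{j+1}}^2\le\delta$ with $\delta=c_3/\sqrt n$, where $c_3$ does not depend on $c_2$.
We may take $c_3\ge\max\{1,\Phi'(z)/\sqrt V\}$, so that $e^{-h}\le\delta$.

\emph{Error.} We have
\begin{equation*}
U\tn-W_j=\Theta(\tilde L_n-\ell_j)U\tn P_R+(1-\Theta)(\tilde L_n-\ell_j)\big[(I-P_E)U\tn P_R\big]+\big[U\tn(I-P_R)-W_{\rm far}\big].
\end{equation*}
The first bracket is negligible by Lemma~\ref{lem:typ}(a,b), since $\N^c$ contracts the trace norm.
It stays negligible under $(1-\Theta)(\tilde L_n-\ell_j)$.
Indeed, the spectrum has size $O(n)$, so we can cut off $1-\Theta$ smoothly and lose only a factor $O(n)$ in~\eqref{eq:fourier}.
For $c_2$ large enough, Lemma~\ref{lem:BE} and~\eqref{eq:far} now give
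$\norm{U\tn-W_j}^2\le\epsilon^2-3\delta+j\delta$.

\emph{Cost.}
If $\N$ is not $B$-singular, take $S=\tilde\sigma\tn$ and $b(x)=e^{x/2}(1-\Theta(x))$.
If it is, take
\begin{equation*}
S=\tilde\sigma\tn\big(1+((\tilde L_B)_n-\ell_j)^2\big)^{-1}
\end{equation*}
and multiply $b$ by $\sqrt{1+x^2}$.
In the latter case $\tr S\lesssim n^{-1/2}$.
This holds because the variance of $\tilde L_B$ in $\tilde\sigma$ tends to $V>0$, so by the classical Berry--Esseen theorem every unit interval has probability $O(n^{-1/2})$.
In both cases, as in~\eqref{eq:swap},
\begin{equation*}
S^{-1/2}P_E(1-\Theta)(\tilde L_n-\ell_j)U\tn=e^{(nC+\ell_j)/2}\,P_E\,b(\tilde L_n-\ell_j)(\tilde\psi_E^{-1/2}\tilde\psi)\tn .
\end{equation*}
By~\eqref{eq:fourier}, the norm $\norm\cdot_E$ of this vector is $O(e^{(nC+\ell_j)/2})$.
If $\N$ is not $E$-singular, Lemma~\ref{lem:anti} with $X=E$ gains a further factor $n^{-1/4}$.
Since $nr^2\gg\sqrt n$, the bounds~\eqref{eq:cnorm} and~\eqref{eq:far} give
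$\norm{W_j}_c^2\lesssim n^{-\kappa}e^{nC+\ell_j}$.

Proposition~\ref{prop:ach}, with $\mu=\epsilon^2-3\delta$ and $\mu_1=(1+\epsilon^2)/2$, now yields
\begin{equation}\label{eq:upper}
M^\star_\epsilon(\N\tn)\lesssim n^{-\kappa}\exp\big(nC+z\sqrt{nV}+c_2\theta_n\big).
\end{equation}

\subsection{Converse}
Here the product input $\rho\tn$ suffices.
Put $\ell=z\sqrt{nV}-c_4$, $P_B=P(\psi_B,r)$ and $\zeta=P_B\,\Phi(L_n-\ell)\psi\tn$.
In the state $\psi\tn$, the observable $L_n$ is a sum of independent, identically distributed bounded variables with mean $0$ and variance $V$.
By Lemma~\ref{lem:typ}(b) and the Berry--Esseen theorem,
\begin{equation*}
\norm{\psi\tn-\zeta}_2^2\le\mathbb E\big[1-\Phi(L_n-\ell)\big]+\nu\le\Phi\big(\ell/\sqrt{nV}\big)+O(n^{-1/2}).
\end{equation*}
We can therefore fix $c_4$ so that $\norm{\psi\tn-\zeta}_2\le\sqrt{1-\epsilon^2}-n^{-1/2}$.

If $\N$ is not $E$-singular, take $S=\psi_E\tn$ and $b(x)=e^{-x/2}\Phi(x)$.
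If it is, take $S=\psi_E\tn(1+((L_E)_n-\ell)^2)^{-1}$ and multiply $b$ by $\sqrt{1+x^2}$; then $\tr S\lesssim n^{-1/2}$ as before.
In both cases
\begin{equation*}
(\psi_R\tn)^{1/2}S^{-1/2}\zeta=e^{-(nC+\ell)/2}\,P_B\,b(L_n-\ell)(\psi_B^{-1/2}\psi)\tn .
\end{equation*}
The norm $\norm\cdot_B$ of this vector is $O(e^{-(nC+\ell)/2})$.
If $\N$ is not $B$-singular, Lemma~\ref{lem:anti} with $X=B$ gains a further factor $n^{-1/4}$.
Proposition~\ref{prop:conv} thus gives
\begin{equation}\label{eq:lower}
n^{-1}\lesssim M^\star_\epsilon(\N\tn)\,e^{-(nC+\ell)}\,n^{-(1-\kappa)} .
\end{equation}

Together, \eqref{eq:upper} and~\eqref{eq:lower} prove our main result.

\begin{theorem}\label{thm:main}
Let $\N$ be a finite-dimensional quantum channel whose capacity-achieving inputs all have full rank and whose dispersion $V$ is positive.
Let $\kappa$ be given by~\eqref{eq:kappa}.
For each $\epsilon\in(0,1)$ there is a constant $c$ such that, for all large $n$,
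\begin{equation*}
-c\ \le\ \log M^\star_\epsilon(\N\tn)-\Big(nC+\sqrt{nV}\,\Phi^{-1}(1-\epsilon^2)-\kappa\log n\Big)\ \le\
\begin{cases}c,&\epsilon^2\le1/2,\\ c\sqrt{\log n},&\epsilon^2>1/2.\end{cases}
\end{equation*}
\end{theorem}

\subsection{Examples}
A pure input has $I=0$.
Hence every channel with a qubit input and positive dispersion is regular.
Two observations help to compute $\kappa$.
First, $V=0$ implies~\eqref{eq:local} with $L_E=0$, so a channel that is not $E$-singular has $V>0$.
Second, a regular channel that is onto as a linear map is not $B$-singular, because $U^\dagger L_BU=0$ would force $L_B=0$.
In the following qubit-input examples, the noise parameter lies strictly between $0$ and $1$.
\begin{itemize}
\item The depolarizing channel is onto and has $\psi_R\otimes\psi_B=I/4$. Hence $\kappa=0$.
\item For the erasure channel, $L$ is a function of the erasure flag, which both $B$ and $E$ hold. Hence $\kappa=\frac12$.
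\item The amplitude damping channel with parameter $\gamma$ is onto and has $\rho=\operatorname{diag}(1-p,p)$.
The first commutator in~\eqref{eq:kappa} vanishes only if $p=1/(2-\gamma)$.
At that point $dI/dp=\gamma\log(\gamma/2)\ne0$. Hence $\kappa=\frac12$.
\item Let $U|x\rangle=|\varphi_x\rangle_B|x\rangle_E$ for two distinct, non-orthogonal pure states $\varphi_0$ and $\varphi_1$.
Then $\psi_R=\psi_E=I/2$, and $\varphi_0$ does not commute with $\psi_B$. Hence $\kappa=1$.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:anti}}\label{app:anti}
We use the positive commutator method of Putnam and Kato~\cite{Kato}.
Read $Y=\phi_X^{-1/2}\phi$ as an isometry from $X$ to $Z$.
Put $\varrho=\phi_Z$, $G=\log\phi_X$ and $T=Y\tn P(\phi_X,s)$.
Extend $G$ to $Z$ by $J=YGY^\dagger-a(I-YY^\dagger)$, with a constant $a>\norm G$.
Then $Te^{-ivG_n}=e^{-ivJ_n}T$, and $J$ is a strictly increasing function of $\varrho$.
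In a common eigenbasis of $J$ and $\varrho$,
\begin{equation}\label{eq:gamma}
\gamma:=-\tr\varrho[H,[J,H]]=\sum_{k,l}|H_{kl}|^2(\varrho_k-\varrho_l)(J_k-J_l)>0 .
\end{equation}
The constants below depend on $(\phi,H)$ only through a lower bound on $\gamma$ and upper bounds on $\norm H$ and $\norm J$.
This gives the uniformity in $(\phi,H)$.

\emph{Step 1: reduction to unit windows.}
Let $Q_i$ and $\Pi_j$ be the spectral projections of $H_n$ onto $[i,i+1)$ and of $G_n$ onto $[j,j+1)$.
On the block $Q_iT\Pi_j$, the values of $L'_n$ lie within distance $2$ of $i\pm j$.
Cut $b$ off smoothly around that range and apply~\eqref{eq:fourier}.
The $(i,j)$ block of $b(L'_n-\ell)T$ then has norm $\lesssim(1+|i\pm j-\ell|)^{-2}\norm{Q_iT\Pi_j}$.
By Schur's test, it suffices to show that $\norm{Q_i\xi}^2\lesssim n^{-1/2}$ for $\xi=T\varphi$, where $\varphi=\Pi_j\varphi$ is a unit vector.

\emph{Step 2: widening the window.}
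By Lemma~\ref{lem:typ}(c), $\xi$ is typical for $\varrho$.
Hence $e^{iuH_n}\xi$ is typical for $e^{iuH}\varrho e^{-iuH}$.
For some $u_0>0$, this state is at trace distance $\gtrsim|u|$ from $\varrho$ whenever $|u|\le u_0$.
So $\langle\xi,e^{iuH_n}\xi\rangle$ is negligible for $c'r\le|u|\le u_0$, where $c'$ is a constant.

Choose a function $q\ge\mathbf 1_{[0,1]}$ whose Fourier transform is smooth and supported in $[-u_0,u_0]$.
Choose a smooth, compactly supported $\chi$ that equals $1$ on $[-c',c']$.
In $\langle\xi,q(H_n-i)\xi\rangle$ we may replace $\hat q(u)$ by $\hat q(u)\chi(u/r)$ at a negligible cost.
The function with this Fourier transform is $O(r(1+r|x|)^{-2})$.
Covering the line by intervals of length $1/r$, we obtain
\begin{equation}\label{eq:widen}
\norm{Q_i\xi}^2\lesssim r\,\sup_x\norm{\sech(r(H_n-x))\xi}^2+\nu .
\end{equation}

\emph{Step 3: averaging over the flow of $J$.}
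Fix $x$, and a constant $v_0\in(0,1)$ that is small enough for Step~4.
We can write $\varphi=\int_0^{v_0}e^{-iv(G_n-j)}\varphi'\,dv$ with $\norm{\varphi'}\le2/v_0$.
The vector $\xi'=T\varphi'$ is again typical for $\varrho$. Put
\begin{equation*}
H(v)=e^{ivJ}He^{-ivJ},\qquad A_v=H(v)_n-x,\qquad s_v=\sech(rA_v),\qquad \Omega=\int_0^{v_0}s_v^2\,dv .
\end{equation*}
Then
\begin{equation}\label{eq:avg}
\norm{s_0\xi}^2\le\Big(\int_0^{v_0}\norm{s_v\xi'}\,dv\Big)^2\le\langle\xi',\Omega\xi'\rangle .
\end{equation}

\emph{Step 4: a positive commutator.}
Let $v\ne w$ lie in $[0,v_0]$.
In an eigenbasis of $A_v$, the identity $\tanh y-\tanh y'=\sech y\,\sinh(y-y')\sech y'$ gives
\begin{equation}\label{eq:comm}
i[A_w,\tanh(rA_v)]=r(v-w)\,s_vO_ns_v,\qquad
O=\frac12\int_{-1}^1e^{trH(v)}\,\frac{i[H(w),H(v)]}{v-w}\,e^{-trH(v)}\,dt .
\end{equation}
The single-copy operator $O$ is Hermitian, and $\norm{O+[H,[J,H]]}\lesssim v_0+r$.
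By~\eqref{eq:gamma}, we can fix $v_0$ so that $\tr\varrho O\ge3\gamma/4$.

Each $s_v$ is an average of the unitaries $e^{iuA_v}$.
For every fixed $u_1>0$, the values $|u|>u_1$ carry weight $O(e^{-u_1/r})$, which is negligible.
Up to phases and a negligible error, $s_vs_w^2\xi'$ is therefore an average of vectors that are typical for states within $O(u_1)$ of $\varrho$.
Taking $u_1$ small shows that its component in the subspace $O_n<\gamma n/2$ is negligible.

Now take the expectation of~\eqref{eq:comm} in $s_w^2\xi'$.
Since $\norm{A_ws_w}\le1/r$, the left side has modulus at most $2\norm{s_w\xi'}^2/r$.
The right side has modulus at least $r|v-w|\big(\frac{\gamma n}2\norm{s_vs_w^2\xi'}^2-\nu\big)$. Hence
\begin{equation*}
\norm{s_vs_w^2\xi'}\lesssim\frac{\norm{s_w\xi'}}{r\sqrt{n|v-w|}}+\nu .
\end{equation*}
The kernel $|v-w|^{-1/2}$ defines a bounded operator on $L^2[0,v_0]$, so
\begin{equation*}
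\langle\xi',\Omega\xi'\rangle^2\lesssim\norm{\Omega\xi'}^2\le\iint\norm{s_v\xi'}\,\norm{s_vs_w^2\xi'}\,dv\,dw
\lesssim\frac{\langle\xi',\Omega\xi'\rangle}{r\sqrt n}+\nu .
\end{equation*}
Thus $\langle\xi',\Omega\xi'\rangle\lesssim1/(r\sqrt n)$.
With~\eqref{eq:widen} and~\eqref{eq:avg}, this gives $\norm{Q_i\xi}^2\lesssim n^{-1/2}$. \qed

\section{Proof of Lemma~\ref{lem:BE}}\label{app:BE}
We adapt the Fourier proof of the Berry--Esseen theorem, including the smoothing used for lattice distributions~\cite[Ch.~XVI]{Fel}.
Put $\tilde H=\log\tilde\psi_E-\log\tilde\sigma-C$, and define
\begin{equation*}
U(t)=e^{it\tilde L}U=e^{it\tilde H}U\tilde\rho^{-it},\qquad k(u)=U^\dagger U(u).
\end{equation*}
Then $U(s)^\dagger U(s+u)=\tilde\rho^{is}k(u)\tilde\rho^{-is}$.
Fix $\varphi=P_R\varphi_0$ with $\norm{\varphi_0}=1$, and put
\begin{equation*}
G_u(s)=\big\langle\varphi,\big(\tilde\rho^{is}k(u)\tilde\rho^{-is}\big)\tn\varphi\big\rangle .
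\end{equation*}
All bounds below are uniform in $\varphi_0$.

\emph{Step 1: decay.}
Let $a$ be a contraction on $A$, and put $O=I-a^\dagger a$.
Then $(a^\dagger a)\tn\le e^{-O_n}$.
The vector $\varphi$ is typical for $\tilde\rho$, whose eigenvalues are bounded away from zero. Hence
\begin{equation}\label{eq:damp}
\norm{a\tn\varphi}\lesssim e^{-cn\tr(I-a^\dagger a)}+\nu .
\end{equation}
This remains true if at most two tensor factors are replaced by arbitrary contractions, because $I\le e^{1-O}$.

For $a=\tilde\rho^{is}k(u)\tilde\rho^{-is}$, the trace in~\eqref{eq:damp} equals $d(u)^2$, where
\begin{equation*}
d(u)=2^{-1/2}\norm{e^{iu\tilde H}UU^\dagger e^{-iu\tilde H}-UU^\dagger}_2 .
\end{equation*}
The function $d$ is even and subadditive, and $d(u)\lesssim|u|$.
By~\eqref{eq:Rnc}, there is a constant $u_0>0$ such that $d(u)\gtrsim|u|$ for $|u|\le2u_0$.
For $j\ge0$, let $t_j$ minimize $d$ on $[ju_0,(j+1)u_0]$. On this interval,
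\begin{equation}\label{eq:dlower}
|t-t_j|\lesssim d(t-t_j)\le d(t)+d(t_j)\le2d(t).
\end{equation}
Consequently, on every interval of unit length,
\begin{equation}\label{eq:dint}
\int e^{-cnd(u)^2}du\lesssim n^{-1/2},\qquad\int d(u)\,e^{-cnd(u)^2}du\lesssim n^{-1}.
\end{equation}

\emph{Step 2: the choice of $\Theta$.}
Define
\begin{equation*}
m(t)=e^{-t^2}\prod_{j\ge1}\big(1-t^2/t_j^2\big),\qquad\Theta'(x)=\frac1{2\pi}\int m(t)e^{itx}dt,\qquad\Theta(-\infty)=0 .
\end{equation*}
Since $t_j\ge ju_0$, the product is entire and bounded by $e^{\pi|t|/u_0}$.
Shifting the contour gives the stated bounds on the derivatives of $\Theta$, and $\Theta(+\infty)=m(0)=1$.

Put $\ell=z\sqrt{nV}+x$ and $g=\Theta-\Theta(\,\cdot-n^2)$.
We have $\norm{\tilde L_n-\ell}=O(n)$ and $\norm{U\tn}_2=e^{O(n)}$.
So replacing $\Theta$ by $g$ in the lemma makes a negligible difference.
The Fourier transform of $g$ is $\hat g(t)=m(t)(1-e^{-in^2t})/(2\pi it)$.
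Since $m$ vanishes at $\pm t_j$ for $j\geq 1$, Cauchy's estimate for $m'$ and~\eqref{eq:dlower} give
\begin{equation}\label{eq:ghat}
|\hat g(t)|\lesssim\min\{n^2,|t|^{-1}\}\,e^{-t^2/2}\ \text{ for all }t,\qquad|\hat g(t)|\lesssim d(t)\,e^{-t^2/2}\ \text{ for }|t|\ge u_0 .
\end{equation}
The quantity to be estimated is
\begin{equation}\label{eq:gram}
\big\lVert\big(g(\tilde L_n-\ell)U\tn\big)\varphi\big\rVert^2=\iint\overline{\hat g(s)}\,\hat g(s+u)\,e^{-iu\ell}\,G_u(s)\,ds\,du .
\end{equation}

\emph{Step 3: the region $|u|>2u_0$.}
One of $s$ and $t=s+u$ has modulus at least $u_0$.
By symmetry, suppose that it is $t$.
Then $|\hat g(t)|\lesssim(d(u)+|s|)e^{-t^2/2}$, while $|G_u(s)|\lesssim e^{-cnd(u)^2}+\nu$.
By~\eqref{eq:dint} and~\eqref{eq:ghat}, this region contributes
\begin{equation*}
\lesssim\int|\hat g(s)|\,\big(n^{-1}+|s|\,n^{-1/2}\big)\,ds+\nu\lesssim n^{-1/2}.
\end{equation*}

\emph{Step 4: removing the dependence on $s$.}
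Let $|u|\le2u_0$.
By~\eqref{eq:tilt} and Lemma~\ref{lem:geom}(a),
\begin{equation}\label{eq:taylor}
k(u)=k_0(u)+O\big(|u|/n+|u|^3\big),\qquad k_0(u)=\exp\big(-iu\tau(K-V)-u^2K/2\big).
\end{equation}
The first two $s$-derivatives of $\tilde\rho^{is}k(u)\tilde\rho^{-is}$ are $\lesssim\norm{k(u)-I}\lesssim|u|/\sqrt n+u^2$.
The product rule and~\eqref{eq:damp} give
\begin{equation*}
\eta(u):=\sup_s|G_u'(s)|+\sup_s|G_u''(s)|\lesssim(1+nu^2)^2e^{-cnu^2}+\nu .
\end{equation*}
Interpolating at $s=0$ and $s=-u$, we write
\begin{equation*}
G_u(s)=G_u(0)+a_us+s(s+u)\,e_u(s),\qquad|a_u|,\,|e_u(s)|\le\eta(u).
\end{equation*}
Insert this into~\eqref{eq:gram} and integrate over $s$.
The last term gives $O(\eta(u))$, because $|t\hat g(t)|\lesssim e^{-t^2/2}$.
The middle term has modulus $|a_u|\,|\widehat{gg'}(u)|=O(\eta(u))$, because $\norm{gg'}_1\lesssim1$.
Since $\int_{|u|\le 2u_0}\eta(u)\,du\lesssim n^{-1/2}$, the right side of~\eqref{eq:gram} equals
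\begin{equation}\label{eq:single}
\int_{|u|\le2u_0}\widehat{g^2}(u)\,e^{-iu\ell}\,\langle\varphi,k(u)\tn\varphi\rangle\,du+O(n^{-1/2}).
\end{equation}

\emph{Step 5: Gaussian comparison.}
Every convex combination $a$ of $k(u)$ and $k_0(u)$ is a contraction with $\tr(I-a^\dagger a)\gtrsim u^2$.
Differentiating $a\tn$ along this segment, and using~\eqref{eq:damp} and~\eqref{eq:taylor}, we get
\begin{equation*}
\big|\big\langle\varphi,\big(k(u)\tn-k_0(u)\tn\big)\varphi\big\rangle\big|\lesssim|u|(1+nu^2)\big(e^{-cnu^2}+\nu\big).
\end{equation*}
We also have $|\widehat{g^2}(u)|\lesssim\min\{n^2,|u|^{-1}\}$.
So replacing $k$ by $k_0$ in~\eqref{eq:single} costs $O(n^{-1/2})$.

The operator $k_0(u)\tn$ is a function of $K_n$.
By typicality, we may restrict to eigenvalues $y^2$ of $K_n$ with $y=\sqrt{nV}(1+O(r))$.
We may then extend the integral to all $u$.
Both changes are negligible.
On such an eigenspace the integral equals $\mathbb E\,g(\Xi-\ell)^2$, where $\Xi$ is Gaussian with mean $-\tau(y^2-nV)$ and variance $y^2$.
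Since $\norm{g^2-\mathbf 1_{[0,n^2]}}_1\lesssim1$, this is at most
\begin{equation*}
1-\Phi\Big(\frac{\ell+\tau(y^2-nV)}y\Big)+O(n^{-1/2}).
\end{equation*}
Our choice of $\tau$ gives
\begin{equation*}
\frac{\ell+\tau(y^2-nV)}y=z+z\,\frac{(y-\sqrt{nV})^2}{2y\sqrt{nV}}+\frac xy .
\end{equation*}
The middle term is nonnegative if $z\ge0$.
In any case it is $O(r^2)=O(\sqrt{\log n}/\sqrt n)$.
Expanding $\Phi$ at $z$ and using $\norm\varphi\le1$ completes the proof. \qed
\end{document}
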